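# The memory capacity of a faulty bidirectional associative memory trained in floating point

Claude

*Autonomous unpublished manuscript*

**Abstract** Rounding the trained weights of a bidirectional associative memory (BAM) to a floating point format with $t$ mantissa bits costs very little capacity. We show that this robustness does not extend to training in that format. We consider random library pairs, layers of comparable size, independent weight faults, and the outer product rule accumulated one pair at a time with independent stochastic rounding. Let $N$ be the size of the smaller layer and $\nu$ the usual degradation factor of the faults. We prove that storage has a sharp threshold. For fixed $t$ it lies at $(c+o(1))2^t\sqrt{\nu N}$, with no logarithmic factor. We find $c$ exactly for $t=0$ and to within 1% for every other $t$. The classical order $N/\ln N$ is kept if and only if $t\ge\frac12\log_2(N/\ln N)-O(1)$. Under the union bound criterion, no fixed learning rate schedule of polynomial length gains more than a constant factor. If each weight is a stochastically rounded sum of $k$ floating point words, with $t$ and $k$ fixed, the capacity is $\Theta(\sqrt N(\ln N)^{k-1})$.

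## 1 Introduction

Kosko's BAM [1] stores pattern pairs in a sum of outer products. With exact weights it holds about $N/(2\ln N)$ random pairs, as the Hopfield network does [2]. Leung, Sum and Ho [3] found that multiplicative weight noise and open weight fault reduce this number by a constant factor only. By treating rounding as multiplicative noise, they estimated a loss below 8% for a one-bit mantissa.

In that estimate the weights are computed exactly and rounded once. However, [3] also names incremental learning as an advantage of Kosko's rule, and a low precision device that learns incrementally must round after every pair. We ask how much of the robustness survives.

Rounding to nearest makes the weights saturate, and saturating weights forget exponentially fast [4]. The standard remedy for such stagnation is stochastic rounding, which is unbiased. Its error has been bounded in [5, 6], and summation of zero-mean data is treated in [7]; see [8] for a survey. These analyses allow a relative error of order $2^{-t}$ in each of the $m$ additions. They lead to factors such as $(1+4^{-t})^m$, and so do not describe the regime $m\gg4^t$ that decides the capacity. Approximate counters [9, 10] do operate in that regime, but with increments of one sign.

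The closest results on memory concern synapses with finitely many states and stochastic transitions. Signal-to-noise arguments give lifetimes of order $\sqrt N$ [11]. The cascade model [12] uses geometrically decreasing transition probabilities, as a floating point register does. Lahiri and Ganguli [13] bound the memory curves of two-valued synapses with finitely many internal states in equilibrium. A square root is therefore to be expected. But a floating point weight has no equilibrium, and its variance comes from a vanishing fraction of large values, so these results do not give its threshold.

We determine this variance. It is of order $4^{-t}m^2/\ln(m/4^t)$ when $m\gg 4^t$. For fixed $t$, its logarithm cancels the one in the classical capacity. We then prove both sides of the capacity threshold, which gives a lower bound on the mantissa length. We also show that extra words improve the order of the capacity and that learning rate schedules do not.

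Section 2 defines the model, and Section 3 contains the results and proofs. Section 4 returns to the format used in [3]. Section 5 concludes.

## 2 Background

### 2.1 BAM

The two layers have $n$ and $p$ neurons, and $N=\min(n,p)$. The library consists of $m$ pairs $X_h\in\{\pm1\}^n$, $Y_h\in\{\pm1\}^p$. Kosko's weights are $w_{ji}=\sum_h x_{ih}y_{jh}$. Recall alternately applies the weight matrix and its transpose, taking signs each time.

### 2.2 Multiplicative weight noise and open weight fault

After training, each weight is replaced by $\tilde w_{ji}=\xi_{ji}w_{ji}$. The $\xi_{ji}$ are independent of the library and of the training. They are independent copies of a variable $\xi$ with mean $\mu>0$ and finite moments of all orders. Put
$$\nu=\mu^2/E\xi^2 .$$
Multiplicative noise of variance $\sigma_b^2$ has $\nu=1/(1+\sigma_b^2)$. Open fault at rate $\epsilon$ has $\nu=1-\epsilon$.

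### 2.3 Training in floating point

Let $t\ge0$ be an integer and $u=2^{-t}$. The floating point numbers are
$$F_t=\{0\}\cup\{\pm2^e(1+iu): e\in\mathbb Z,\ 0\le i<2^t\}.$$
We call $e$ the exponent and $[2^e,2^{e+1})$ a binade.

A weight of $k$ words takes values in the set $G$ of sums of $k$ elements of $F_t\cap\mathbb Z$. Ordinary floating point is the case $k=1$. Larger $k$ is a correctly rounded idealization of multiword arithmetic [14].

Stochastic rounding, written SR, leaves a representable number unchanged. Any other $y$ lies between adjacent representable numbers $y_-<y_+$. It is sent to $y_+$ with probability $(y-y_-)/(y_+-y_-)$, and to $y_-$ otherwise.

Each weight starts at zero. When pair $h$ arrives, we set $w_{ji}\leftarrow \mathrm{SR}(w_{ji}+x_{ih}y_{jh})$, with independent randomness for every weight and step. A single weight thus follows the martingale
$$W_0=0,\qquad W_h=\mathrm{SR}(W_{h-1}+c_hz_h),\tag{1}$$
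where the $z_h$ are independent fair signs. The learning rates $c_h$ equal 1, except in Section 3.3. Lemmas 1 and 5 also cover general rates $c_h\ge0$, for which the format is $F_t$. Since SR is unbiased,
$$E[W_m\mid z_1,\dots,z_m]=\sum_hc_hz_h.\tag{2}$$
For unit rates we write $V(m)=EW_m^2$. This function is increasing.

## 3 Analysis of BAM trained in floating point

### 3.1 Memory capacity and error correction

**(1) Assumptions and notation.**

- $N\to\infty$, and $p/n$ tends to a positive constant. The law of $\xi$ and the input error level $\rho\in[0,\frac12)$ are fixed.
- The library bits are independent and fair. Except in Section 3.3, $2\le m\le N$.
- Either $k=1$ and $t$ may depend on $N$, or $k\ge2$ and both $t$ and $k$ are fixed. When $k=1$, all estimates are uniform in $t$.
- The sign vectors $(e_i)$ and $(e'_j)$ have $\lfloor\rho n\rfloor$ and $\lfloor\rho p\rfloor$ negative entries, in positions fixed in advance.

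Pair $h$ is *recalled* if
$$y_{jh}\sum_i\tilde w_{ji}x_{ih}e_i>0\ \text{ for all } j,\qquad x_{ih}\sum_j\tilde w_{ji}y_{jh}e'_j>0\ \text{ for all } i,\tag{3}$$
and the same inequalities hold with all $e_i,e'_j$ equal to 1. This is the one-pass criterion of [3], with a zero net input counted as an error. For $\rho=0$ it says that the pair is a fixed point.

Let $Q$ be the standard normal tail, and put
$$M=\frac{(1-2\rho)^2\,\nu N}{2\ln N}.$$

**(2) Useful lemmas.** Lemmas 1–4 determine $V(m)$. Lemmas 5 and 6 show that $V(m)$ decides recall.

**Lemma 1** *Let $R=(\sum_h c_h^2)^{1/2}+u\sum_h c_h$. For each even $q$ there is a constant $C_q$ such that $\|W_h\|_q\le C_qR$ for all $h\le m$. For unit rates,*
$$m\le V(m)\le(\sqrt m+um)^2.\tag{4}$$

*Proof* Condition on $W_{h-1}=w$, and let $y=w+c_hz_h$. If $y$ is not representable, then $y_+-y_-\le u|y|$. Also, one of $y_\pm$ is within $c_h$ of $y$, because $w$ is representable. The rounding variance is therefore
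$$(y-y_-)(y_+-y)\le c_hu|y|.$$
So the increment $W_h-w$ has mean zero, absolute value at most $|w|+2c_h$, and variance at most $2c_h^2+uc_h|w|$. Taylor's formula gives
$$E[W_h^q\mid w]\le w^q+C(|w|+c_h)^{q-2}(c_h^2+uc_h|w|),$$
where $C$ depends only on $q$. Put $b=\max_h\|W_h\|_q$. Summing over $h$ and applying Hölder's inequality gives $b^q\le CR(b+R)^{q-1}$. Hence $b\le C_qR$.

For unit rates, the bound on the rounding variance gives $1\le V(h)-V(h-1)\le1+u\sqrt{V(m)}$ for $h\le m$. Summing and solving the quadratic inequality gives (4). ∎

The function $x^2$ is awkward to follow along the chain. We use two functions adapted to the format instead:
$$A(x)=\sum_{y\in G}(|x|-|y|)_+,\qquad B(x)=\sum_{y\in G,\ y>0}y\,(|x|-y)_+ .$$

**Lemma 2** *We have*
$$EA(W_m)=m,\qquad EB(W_m)=\tfrac12\sum_{h<m}E|W_h| .$$

*Proof* Let $\varphi$ be continuous and linear between adjacent points of $G$. Then $E\varphi(\mathrm{SR}(y))=\varphi(y)$. All gaps of $G$ have length at least 1, so for $x\in G$,
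$$E[\varphi(W_{h+1})\mid W_h=x]-\varphi(x)=\tfrac12\big(\varphi'(x+)-\varphi'(x-)\big).\tag{5}$$
At each $x\in G$, the slope of $A$ jumps by 2 and the slope of $B$ jumps by $|x|$. Now sum over $h$. ∎

Identity (5) makes the weight a discrete gap diffusion whose speed measure counts the points of $G$. Relating the growth of a speed measure to long-time behaviour is a classical idea [15]. We give a direct argument, which is uniform in $t$ when $k=1$.

Let $K(x)=\#\{y\in G:|y|\le x\}$, and put
$$D(\lambda)=\frac{(2^{t+1}\lambda)^{k-1}}{(k-1)!}.$$
Define an interval $I$ as follows.

| Format | $I$ |
|---|---|
| $k=1,\ t=0$ | $\{2/3\}$ |
| $k=1,\ t=1$ | $[19/27,\ 17/24]$ |
| $k=1,\ t\ge2$ | $[0.713,\ 0.726]$ |
| $k\ge2$ | $[2/3,\ 3/4]$ |

**Lemma 3** *Let $\lambda=\log_2(x/2^t)\to\infty$. Then*

*(i) $K(x)=(1+o(1))\,2^{t+1}\lambda D(\lambda)/k$;*

*(ii) $\sum_{y\in G,\ |y|>x}1/|y|=O(2^tD(\lambda)/x)$;*

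*(iii) if $x\in G$, then $B(x)=(\kappa(x)+o(1))\,2^tD(\lambda)\,x^2$ with $\kappa(x)\in I$.*

*Proof* First let $k=1$. Then $G$ contains every integer up to $2^t$, and $2^t$ points in each higher binade. This gives (i) and (ii).

Define $B_0$ in the same way as $B$, but with $F_t$ in place of $G$. The extra points lie below $2^t$ and have sum $O(4^t)$. Thus
$$B_0(x)-B(x)=O(4^tx)=o(2^tx^2).$$
Also $B_0(2x)=4B_0(x)$, so it is enough to evaluate $B_0$ at $s\in F_t\cap[1,2]$. Summing over the positive $y\in F_t$ below $s$ gives
$$u\sum y=\frac{s^2}2+1-\frac{us}2,\qquad u\sum y^2=\frac{s^3}3+\frac49-\frac{us^2}2+\frac{u^2(3s-2)}{18}.$$
It follows that
$$\frac{B_0(s)}{2^ts^2}=\Big(\frac s6+\frac1s-\frac4{9s^2}\Big)-u^2\,\frac{3s-2}{18s^2}.\tag{6}$$
For $t=0$ this equals $2/3$. For $t=1$ it equals $17/24$ or $19/27$.

On $[1,2]$, the bracket takes its extreme values at the roots $1.128\ldots$ and $1.682\ldots$ of $3s^3-18s+16$, and lies in $[0.7177,\,0.7253]$. The subtracted term lies in $[0,u^2/16]$. This proves (iii) for $t\ge2$.

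Now let $k\ge2$. Call a sum of $k$ words *separated* if all the words are nonzero and their exponents differ pairwise by more than $t+3$. The leading word of such a sum is the element of $F_t$ nearest to it. By induction, different separated sums, ordered by exponent, have different values.

A sum that is not separated can be written with $k-1$ words of $2t+4$ mantissa bits, by merging two words or dropping a zero. The separated sums contribute $O(e^{k-1})$ points to binade $e$. By induction on $k$, for all fixed $t$ at once, binade $e$ therefore contains $O(e^{k-1})$ points of $G$. Only $O(e^{k-2})$ of them are not separated sums.

Fix a leading word $f$ with exponent $e$. Choosing the other exponents, signs and mantissas gives $(1+o(1))D(e)$ separated sums. All but a fraction $o(1)$ of them have second exponent below $e-\sqrt e$, and so equal $f(1+o(1))$. Thus, apart from $o(D(e))$ points in binade $e$, the set $G$ consists of a cluster of $(1+o(1))D(e)$ points at relative distance $o(1)$ from each point of $F_t$.

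Summing over binades gives (i) and (ii). It also gives $B(x)=(1+o(1))D(\lambda)B_0(x)$, because the points below $\delta x$ contribute only $O(\delta D(\lambda)x^2)$ for each fixed $\delta>0$.

Finally, $B_0$ is linear between adjacent points of $F_t$. On such an interval, the chord of $x^2$ lies between $x^2$ and $x^2(2+u)^2/(4+4u)$. With the values of (6) found above, this puts $B_0(x)/(2^tx^2)$ in $[2/3,\,3/4]$ for all $x>0$ and all $t$. ∎

**Lemma 4** *Let $L=\log_2(m/4^t)\to\infty$. Then, for some $\kappa\in I$ that may depend on $m$,*
$$V(m)=(1+o(1))\,\frac{k\,m^2}{8\kappa\,4^t\,L\,D(L)^2}.\tag{7}$$

*Proof* Put
$$a_m=E|W_m|,\qquad r=um=2^{t+L},\qquad K_*=2^{t+1}LD(L)/k.$$
By Lemma 1, $\|W_m\|_4=O(r)$.

*Step 1: the first absolute moment.* Let $X=rL^k$. Since $(|x|-|y|)_+\le x^2/(4|y|)$, Lemmas 2 and 3 give
$$m=EA(W_m)\le a_mK(X)+V(m)\sum_{y\in G,\ |y|>X}\frac1{4|y|}=(1+o(1))\,a_mK_*+O(m/L).$$
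So $a_m\ge(1-o(1))m/K_*$. In particular $\log_2(a_m/2^t)\ge(1-o(1))L$.

For fixed $\delta\in(0,1)$, Jensen's inequality now gives
$$m\ge A(a_m)\ge(1-\delta)\,a_mK(\delta a_m)\ge(1-\delta-o(1))\,a_mK_* .$$
Hence $a_m=(1+o(1))m/K_*$.

The same argument gives $a_h=(1+o(1))h/K_*$ uniformly for $\delta m\le h\le m$. Since $a_h$ is nondecreasing, Lemma 2 yields
$$EB(W_m)=(1+o(1))\,\frac{m^2}{4K_*}.\tag{8}$$

*Step 2: the second moment.* Put $v=r^2/L^{2k-1}$. The right side of (8) has order $2^tD(L)v$. In the range $rL^{-k}\le|x|\le rL^{2k}$, Lemma 3 gives
$$B(x)=(\kappa(|x|)+o(1))\,2^tD(L)x^2$$
uniformly over $x\in G$.

Below this range, both $x^2$ and $B(x)/(2^tD(L))$ are $O(r^2L^{-2k})=o(v)$, by monotonicity. Above it, both are $O(|x|^3/r)$ by Lemma 3, and
$$E\big[\,|W_m|^3/r\,;\ |W_m|>rL^{2k}\big]\le \frac{EW_m^4}{r^2L^{2k}}=o(v).$$
Therefore
$$EB(W_m)=2^tD(L)\big[(\kappa+o(1))V(m)+o(v)\big],$$
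where $\kappa$ is a weighted average of the values $\kappa(|x|)$. Comparing with (8) proves (7). ∎

For $k=1$ we have $D=1$. By (2), $V(m)-m$ is the mean square error of summing $m$ random signs with stochastic rounding. Lemma 4 thus also determines that error for $m\gg4^t$.

Using (7) when $m/4^t$ is large, and $V(m)\ge m$ otherwise, we obtain a constant $C$ such that
$$(\sqrt m+um)^2\le C\,V(m)\,\ln^{2k-1}(m+2)\qquad\text{for all } m\ge1.\tag{9}$$

We next use the following theorem of Zaitsev [16]. Let $S$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $\tau$. Let $\Gamma$ be a centred Gaussian vector with the same covariance. For every Borel set $\mathcal E$, with $\delta$-neighbourhood $\mathcal E^\delta$,
$$\mathrm{Prob}(S\in \mathcal E)\le\mathrm{Prob}(\Gamma\in \mathcal E^\delta)+C_d\,e^{-\delta/(C_d\tau)}.$$
The same holds with $S$ and $\Gamma$ exchanged. The constant $C_d$ depends only on $d$.

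Fix $h$. Let $H_j$ be the first expression in (3), and let $Y=(Y_1,\dots,Y_m)$.

**Lemma 5** *Put $U=EW_m^2>0$. Suppose that $c_h^2\le U/2$ and $R\le N^{o(1)}\sqrt U$. Define*
$$\theta=\frac{c_h\sum_ie_i}{\sqrt{n(U/\nu-c_h^2)}}.$$
*Then, uniformly in $j$ and $Y$,*
$$\mathrm{Prob}(H_j\le0\mid Y)=(1+o(1))Q(\theta)+O(N^{-10}).\tag{10}$$
*If the rates are 1, $m\ge N^{1/3}$, $j\ne j'$ and $|\sum_gy_{jg}y_{j'g}|\le\sqrt m\ln N$, then also*
$$\mathrm{Prob}(H_j\le0,\ H_{j'}\le0\mid Y)\le(1+o(1))Q(\theta)^2+O(N^{-10}).\tag{11}$$
*The same statements hold with the layers exchanged.*

*Proof* Given $Y$, the vector $(H_j,H_{j'})$ is a sum of $n$ independent terms, one for each $i$. By (2), each coordinate of term $i$ has mean $\mu c_he_i$ and variance $s^2=\mu^2(U/\nu-c_h^2)$. This variance has order $U$.

Centre the terms and divide them by $s\sqrt n$. By Lemma 1 and the moment assumption on $\xi$, they then have $L^q$ norm at most $N^{-1/2+o(1)}$ for every fixed $q$. Truncate them at norm $N^{-1/4}$ and centre again. Taking $q$ large, this changes the covariance by $O(N^{-20})$. It changes the sum by $O(N^{-20})$ outside an event of probability $O(N^{-20})$.

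Apply Zaitsev's theorem with $\tau=2N^{-1/4}$ and $\delta=N^{-1/8}$. The probabilities in (10) and (11) are then bounded above and below by their Gaussian counterparts, up to a shift $O(N^{-1/8})$ of $\theta$ and an error $O(N^{-10})$. For $\theta\le\ln N$, a polynomially small shift changes $Q(\theta)$ by a factor $1+o(1)$. For larger $\theta$, all terms are $O(N^{-10})$. This proves (10).

Given the library, the roundings of different weights are independent. So for unit rates, (2) gives
$$E[w_{ji}w_{j'i}\mid Y]=\sum_gy_{jg}y_{j'g}.$$
Since $U\ge m$, the correlation $\gamma$ of $H_j$ and $H_{j'}$ is $O(N^{-1/6}\ln N)$.

Write the Gaussian pair as $(\Gamma_1,\ \gamma\Gamma_1+\sqrt{1-\gamma^2}\,\Gamma_2)$, with $\Gamma_1,\Gamma_2$ independent standard normal variables. Outside an event of probability $O(N^{-10})$, both have absolute value at most $\ln N$. The pair is then within $N^{-1/8}$ of $(\Gamma_1,\Gamma_2)$. This proves (11). ∎

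**Lemma 6** *Fix $\eta\in(0,1)$. If $V(m)\le(1-\eta)M$, each pair is recalled with probability $1-o(1)$. If $V(m)\ge(1+\eta)M$, each pair is recalled with probability $o(1)$.*

*Proof* The hypotheses of Lemma 5 hold by (4) and (9).

In the first case, each of the $2(n+p)$ required inequalities has $\theta^2\ge(2+\eta)\ln N$ for large $N$. The claim follows from (10) and a union bound.

In the second case, assume by symmetry that $n=N\le p$. Then $\theta^2\le(2+o(1))\ln N/(1+\eta)$, so $pQ(\theta)\to\infty$. By (4), $m\ge N^{1/3}$ for large $N$. By Hoeffding's inequality, $Y$ meets the condition for (11) for all $j\ne j'$, with probability $1-o(1)$.

Fix such a $Y$, and let $Z$ count the indices $j$ with $H_j\le0$. Equations (10) and (11) give $EZ\to\infty$ and $EZ^2\le(1+o(1))(EZ)^2$. Chebyshev's inequality gives $\mathrm{Prob}(Z=0)\to0$. ∎

**(3) Memory capacity.**

**Theorem 1** *Under the assumptions above, let $k=1$ and $m^*=\max\{m:V(m)\le M\}$. Fix $\eta\in(0,1)$. The recall probability of each pair tends to 1 if $m\le(1-\eta)m^*$, and to 0 if $(1+\eta)m^*\le m\le N$. Moreover:*

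*(a) If $4^t=\Omega(M)$, then $m^*=\Theta(M)$. If $4^t/M\to\infty$, then $m^*=(1-o(1))M$.*

*(b) If $4^t/M\to0$, then for some $\kappa=\kappa_N\in I$,*
$$m^*=(2\sqrt\kappa+o(1))\;2^t\sqrt{M\log_2(M/4^t)}=o(M).\tag{12}$$

*(c) In particular, for fixed $t$,*
$$m^*=(c+o(1))\;2^t(1-2\rho)\sqrt{\nu N},\qquad c=\sqrt{2\kappa/\ln2}.\tag{13}$$
*Here $c=\sqrt{4/(3\ln 2)}=1.3869\ldots$ for $t=0$. For $t=1$ we have $c\in[1.424,\,1.430]$, and for $t\ge2$ we have $c\in[1.434,\,1.448]$.*

*Proof* We first check that a relative change in $m$ forces a relative change in $V$. Apply (5) to the linear interpolant of $x^2$. This gives $V(h+1)-V(h)=E\,d(W_h)$, where $d(x)$ is the mean of the two gaps adjacent to $x$.

Put $\psi(x)=\max(1,u|x|)$, so that $\psi/2\le d\le\psi$ on $G$. Since $\psi$ is convex, $E\psi(W_h)$ is nondecreasing. Every increment of $V$ after time $m$ is thus at least $V(m)/(2m)$. Hence
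$$V(m')\ge\frac{m+m'}{2m}\,V(m)\qquad(m'\ge m).\tag{14}$$
By (4), $m^*\to\infty$. The threshold now follows from (14) and Lemma 6.

Part (a) follows from (4).

For (b), (4) shows that $m^*/4^t\to\infty$. Also $V(m^*)=(1-o(1))M$, because $V(m+1)-V(m)\le1+\sqrt{V(m)}$. Lemma 4 gives
$$(m^*)^2=(8\kappa+o(1))\,4^tM\log_2(m^*/4^t).$$
Dividing by $16^t$ and taking logarithms shows that $\log_2(m^*/4^t)=(\frac12+o(1))\log_2(M/4^t)$. This proves (12).

For fixed $t$, we have $\log_2(M/4^t)=(1+o(1))\ln N/\ln2$. Substituting the definition of $M$ gives (13). ∎

For $t\ge1$ we do not claim that $c$ converges as $N\to\infty$. The threshold $m^*$ is sharp whether or not it does.

For $t\ge\log_2N$ no rounding occurs, and Theorem 1 gives the one-pass capacity $M$. Its factor $(1-2\rho)^2$ agrees with the Hopfield result [2], and corrects the first power stated in [3].

### 3.2 Several words per weight

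A longer mantissa of fixed length changes only the constant in (13). An extra word changes the order of growth.

**Theorem 2** *Fix $t\ge0$ and $k\ge2$, keep the assumptions of Section 3.1, and put*
$$S=\frac{(2^t\log_2N)^{k-1}}{\sqrt{k!\,(k-1)!}}\;2^t(1-2\rho)\sqrt{\nu N}.$$
*The recall probability of each pair tends to 1 if $m\le1.38\,S$, and to 0 if $1.48\,S\le m\le N$.*

*Proof* Let $m=\lfloor\beta S\rfloor$, with $\beta>0$ fixed. Then $L=(\frac12+o(1))\log_2N$, and Lemma 4 gives
$$\frac{V(m)}M=(1+o(1))\,\frac{\beta^2\ln2}{2\kappa},\qquad \frac23\le\kappa\le\frac34 .$$
The last fraction is below $0.991$ for $\beta=1.38$ and above $1.01$ for $\beta=1.48$. Since $V$ is increasing, Lemma 6 completes the proof. ∎

### 3.3 Learning rate schedules

One might try to avoid the loss by rescaling the increments, or by letting them grow so that old pairs are forgotten. We therefore allow any deterministic rates $c_h\ge0$ in (1), common to all weights and not all zero. The stream may have any length polynomial in $N$, and only some of its pairs need be stored.

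Call pair $h$ *reliable* if the expected number of violated inequalities in (3) is at most 1. The union bound argument of [3] requires this expectation to tend to zero, so every pair that it certifies is reliable.

**Lemma 7** *Let $c_{(J)}$ be the $J$th largest rate. Then*
$$EW_m^2\ge \tfrac14\,c_{(J)}^2\,V(J).$$
*This remains true if SR is replaced by any rounding into $F_t$ that does not see future inputs and is unbiased given the past and the current input.*

*Proof* We may assume $c_{(J)}>0$. For convex $\varphi$, let $\bar\varphi$ be the linear interpolant of its values on $F_t$. This function is convex too. Put
$$T_c\varphi(w)=\tfrac12\big(\bar\varphi(w+c)+\bar\varphi(w-c)\big).$$
The operator $T_c$ preserves convexity and order, and $T_c\varphi$ is nondecreasing in $c\ge0$.

By Jensen's inequality, an unbiased rounding of $y$ gives $\varphi$ an expected value of at least $\bar\varphi(y)$, with equality for SR. By induction,
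$$E\varphi(W_m)\ge T_{c_1}\cdots T_{c_m}\varphi(0).$$

Let $\gamma$ be the power of two in $(c_{(J)}/2,\,c_{(J)}]$. Lower the $J$ largest rates to $\gamma$ and all others to 0. The right side does not increase. The operator $T_0$ leaves values on $F_t$ unchanged, and $\gamma F_t=F_t$. So for $\varphi(x)=x^2$ the right side becomes $\gamma^2V(J)$. ∎

**Theorem 3** *Let $k=1$, and use stochastic rounding with any schedule as above. For large $N$, the number of reliable pairs is less than $8(m^*+1)$. For fixed $t$ it is at most $2.9\cdot2^t(1-2\rho)\sqrt{\nu N}$.*

*Proof* Let $U=EW_m^2$. By (2), $\sum_h c_h^2\le U$. By Lemma 7 and (9),
$$uJc_{(J)}=O\big(\sqrt{U\ln N}\big)\qquad\text{uniformly in } J.$$
Dividing by $J$ and summing gives $R=O(\sqrt U\ln^{3/2}N)$. Lemma 5 therefore applies to every $h$ with $c_h^2\le U/2$.

Assume by symmetry that $n=N$, and take $\eta=10^{-3}$. Suppose that $c_h^2\le U/((1+\eta)M)$. Then $\theta^2\le(2+o(1))\ln N/(1+\eta)$. By (10), the expected number of violated inequalities tends to infinity, uniformly over such $h$.

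So for large $N$, every reliable pair has $c_h^2>U/((1+\eta)M)$. If there are $J\ge1$ reliable pairs, Lemma 7 gives
$$V(J)<4(1+\eta)M.$$
By (14), $V(8(m^*+1))>4.5M$, which proves the first claim. For the second, invert (7) as in Theorem 1, with $4(1+\eta)M$ in place of $M$, and note that $2\sqrt{1+\eta}\cdot1.448<2.9$. ∎

### 3.4 Summary

The following table gives the capacity for $\rho=0$.

| Training arithmetic | Capacity |
|---|---|
| Exact, or $4^t\gg N/\ln N$ | $(1+o(1))\,\nu N/(2\ln N)$ |
| One word, fixed $t$ | $(c+o(1))\,2^t\sqrt{\nu N}$, with $1.38<c<1.45$ |
| $k$ words, fixed $t$ and $k$ | $\Theta\big(\sqrt{\nu N}\,(\ln N)^{k-1}\big)$ |

At fixed precision, the degradation factors of [3] are replaced by their square roots, $(1+\sigma_b^2)^{-1/2}$ and $(1-\epsilon)^{1/2}$, up to the variation allowed in the constant.

## 4 Low precision floating point

Consider the one-bit mantissa of [3], with no other fault. Rounding once after training leaves an estimated capacity above $0.92\,N/(2\ln N)$. Rounding stochastically during training leaves a capacity between $2.84\sqrt N$ and $2.87\sqrt N$ for large $N$, by (13).

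The error terms in (13) decay slowly. At the sizes simulated in [3], one should compute $V(m)$ directly from the chain (1) and not rely on its asymptotic form. We report no simulations.

The unbounded exponent range is harmless when $k=1$. By Lemma 1 and a union bound, no weight ever exceeds $N^2$ in absolute value, with probability $1-o(1)$. An exponent field of $\log_2\log_2N+O(1)$ bits is therefore enough for Theorem 1.

Rounding during training cannot be modelled as independent multiplicative noise. Noise of variance $\sigma^2$ at each addition would give
$$V(m)=\sum_{h=1}^m(1+\sigma^2)^h,$$
which is exponential in $m$. The true order for fixed $t$ is $m^2/\ln m$. Once the gap between representable numbers exceeds the increment, most additions leave the weight unchanged. The variance added per step is then proportional to $|w|$, whereas the noise model makes it proportional to $w^2$.

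## 5 Conclusion

We found the recall threshold of a faulty BAM whose outer product weights are accumulated with independent stochastic rounding. One mantissa bit is enough to hold the trained weights with little loss. Learning them in place at the same order of capacity takes $\frac12\log_2(N/\ln N)-O(1)$ mantissa bits. Under the union bound criterion, learning rate schedules do not remove this requirement. A fixed number of words of fixed precision gains only powers of $\ln N$.

These limits concern the outer product rule. They do not cover rules that use the same bits in another way, for example by treating the exponent field as a counter.
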